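# Enumerating a community by majority vote

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose we know an $n$-node graph and want to identify a hidden community $C$ by asking about one node at a time. Assume that $C$ is connected, that we are given a member of $C$, and that we are given a non-member from each component of the rest of the graph. Kloumann and Kleinberg showed that $O(c\log n)$ queries suffice, where $c$ is the number of edges leaving $C$, and that this is tight in the worst case. Their algorithm repeats a binary search over paths that avoid a growing set of marked edges.

Here we give a short proof based on a single rule: let the possible communities vote, and test an edge that the majority places on the boundary. Each test either confirms a boundary edge or eliminates half of the vote. The upper and lower bounds then both come from counting the possible communities. A more careful count shows that for $1\le c\le n-2$ the deterministic worst case is $\Theta(c\log(2n/c))$ queries.

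**Keywords:** Seed set expansion, Membership queries, Halving algorithm

## 1. INTRODUCTION

A researcher studying a group in a social network often has the whole network in hand, a few examples of members and non-members, and an expert who can classify further people on request. The expert's time is expensive, so we would like the network to settle most of the cases. How many questions are needed to recover the group exactly?

Kloumann and Kleinberg [6] call this the *enumeration* problem, and their main theorem (Theorem 2 of [6]) answers it. If the group is connected and the examples reach every component of its complement, then $O(c\log n)$ questions suffice, where $c$ is the number of edges leaving the group.¹ Their proof, like the related arguments in [1, 3], locates the boundary by bisecting paths between members and non-members. Such a proof has to choose the paths, keep them away from the boundary already found, and show that no paths remain only when the group is determined. The lower bound then comes from a separate count.

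**The present work: Counting in place of path search.** We use the count for both bounds. Let $N$ be the number of groups that satisfy the assumptions and have $c$ boundary edges. Telling them apart deterministically takes at least $\log N$ questions, and we show that $4c+2\lceil\log N\rceil$ are enough. A group is determined by its boundary, so $N\le n^{2c}$, and the theorem follows.

**The present work: Overview of results.** Theorem 1 is the theorem of [6], with the same assumptions, no advance knowledge of $c$, and the lower bound included. Its proof is self-contained. Theorem 2 improves the estimate of $N$ to obtain the exact order of growth for $1\le c\le n-2$. The simplest form of our algorithm takes exponential time; the appendix shows that a change of weights gives polynomial time and still uses $O(c\log n)$ queries.

¹ The companion result on collecting members within a budget (Theorem 1 of [6]) has a direct proof, which we do not try to shorten.

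## 2. SETUP: QUERIES AND CANDIDATES

**The problem.** Let $G=(V,E)$ be a simple undirected graph on $n$ nodes. For $D\subseteq V$, the *boundary* $\delta(D)$ is the set of edges with exactly one end in $D$. We are given $G$, a nonempty set $S$ of members, and a set $Z$ of non-members. Call $D$ a *candidate* if

1. $S\subseteq D\subseteq V-Z$,
2. $G[D]$ is connected, and
3. every component of $G-D$ contains a node of $Z$.

The assumptions of [6] say precisely that the hidden community $C$ is a candidate. A query reveals whether a chosen node belongs to $C$. A node is *known* if it lies in $S\cup Z$ or has been queried.

We write $c=|\delta(C)|$, and $N$ for the number of candidates with exactly $c$ boundary edges. The algorithm is told neither number. Logarithms are to base 2.

**A motivating example.** Let $G$ be a path with a member at one end and a non-member at the other. The candidates are the proper nonempty prefixes of the path, and their majority vote is a prefix of median length. Query both ends of the edge leaving this prefix. Either that edge is the true boundary, or at least half of the candidates are ruled out. This is binary search, but its description uses no ordering of the nodes, and so it makes sense in any graph.

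## 3. RESULTS: ENUMERATION BY VOTING

### 3.1 The general theorem

**THEOREM 1.** *If $C$ is a candidate, a deterministic algorithm given only $G$, $S$ and $Z$ finds $C$ with at most*

$$4c+2\lceil\log N\rceil=O(c\log n)$$

*queries. Conversely, every deterministic algorithm needs at least $\log N$ queries on some candidate with $c$ boundary edges. For all $1\le c\le n-2$ there is an instance with $\log N\ge\frac c3\log(2n/c)$, which is $\Omega(c\log n)$ when $c\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.*

PROOF. For each $j\ge0$, divide a weight of $2^{-j}$ equally among the candidates with $j$ boundary edges, if there are any. The total weight is less than 2, and $C$ receives $2^{-c}/N$.

A candidate *survives* as long as it agrees with all answers. Let $M$ be the current majority vote: a node is in $M$ if the survivors containing it hold more than half of the surviving weight. The survivors are unanimous about known nodes, so $M$ is right about those. The algorithm is:

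> **While some edge of $\delta(M)$ has an unknown end, query both of its ends and update $M$. Then output $M$.**

If $M$ was right about both ends, the edge belongs to $\delta(C)$. No edge is tested twice, so this happens at most $c$ times. If $M$ was wrong about an end, at least half of the surviving weight is lost. Since $C$ always survives, the number $h$ of these rounds satisfies $2^{-c}/N<2^{1-h}$, so $h\le c+\lceil\log N\rceil$. At two queries per round, this gives the stated total. A candidate $D$ is the set of nodes reachable from $S$ once $\delta(D)$ is deleted, so $N\le\binom{|E|}{c}\le n^{2c}$ and the total is $O(c\log n)$.

When the algorithm stops, every edge of $\delta(M)$ has two known ends, so $\delta(M)\subseteq\delta(C)$. Membership in $M$ is therefore constant on $C$ and on each component of $G-C$. Each of these sets contains a known node, where $M$ is right. Hence $M=C$.

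For the converse, $q$ yes/no answers distinguish at most $2^q$ candidates, so $q\ge\log N$. To make $N$ large we use the example from [6]. Join $S=\{s\}$ to $Z=\{z\}$ by $c$ internally disjoint paths with $\ell=\lfloor(n-2)/c\rfloor\ge1$ inner nodes each, and attach any spare nodes to $z$. Taking $s$ together with the first $0,1,\dots,$ or $\ell$ inner nodes of each path gives $(\ell+1)^c$ candidates with $c$ boundary edges. Finally, $(\ell+1)^3\ge4(\ell+1)\ge4(n-1)/c\ge2n/c$. ∎

### 3.2 What has been simplified?

The upper bound in [6] maintains a set of marked edges, loops over unmarked paths from a seed to $Z$, and runs a binary search inside each iteration. It then proves correctness by two path arguments, one for each inclusion. The proof above has one loop, whose only state is the answers received. It has no marks, no paths to select and no inner search, and correctness follows from the single containment $\delta(M)\subseteq\delta(C)$. The one tool it adds is the halving of a weighted vote.

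The same count now serves both halves of the theorem. As a result, the bounds agree on *every* graph up to a factor of two and an additive $O(c)$. The price is a larger constant: the algorithm of [6] uses at most $c\lceil\log n\rceil$ queries.

### 3.3 How tight is the bound?

The lower bound in [6] credits the parallel-path example with $\Omega(n^c)$ communities, whereas it has about $(n/c)^c$. This is why Theorem 1 claims $\Omega(c\log n)$ for $c\le n^{1-\varepsilon}$. Some restriction on $c$ is necessary, since $n$ queries always suffice. Our algorithm already achieves the correct order for larger $c$, and to see this we only need to count more carefully.

**THEOREM 2.** *For $1\le c\le n-2$, the worst-case number of queries needed to identify deterministically a candidate with $c$ boundary edges in an $n$-node graph is $\Theta(c\log(2n/c))$. The algorithm of Theorem 1 attains this bound.*

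PROOF. Theorem 1 gives the lower bound. For the upper bound, let $T$ be a spanning tree of the component of $G$ containing $S$, rooted at a node $s\in S$. Every candidate $D$ lies within this component. Moreover, $D$ is determined by the edges of $T$ in $\delta(D)$: a node of $T$ is in $D$ exactly when its tree path to $s$ uses an even number of them. Hence, with $x=c/n\le1$,

$$N\le\sum_{t\le c}\binom nt\le x^{-c}(1+x)^n\le(en/c)^c.$$

Substituting this into $4c+2\lceil\log N\rceil$ completes the proof. ∎

## 4. RELATED WORK

Finding a cut by querying nodes was studied before [6] by Afshani *et al.* [1]. They combine binary searches with a greedy cover of the graph that keeps the searches short. Under a balance assumption on the components, this gives a bound of order $k\log(n/k)$, where $k$ is the number of nodes on the cut; see also the account in [3]. The rate in Theorem 2 is thus essentially theirs, and what we add is a derivation by counting. Dasarathy, Nowak & Zhu [3] repeatedly bisect a shortest path between oppositely labeled nodes, which exploits clustering in the cut. Both papers state their bounds in terms of boundary nodes, and we do not claim to improve those bounds.

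The vote is the halving algorithm of Barzdin & Freivalds [2] and Littlestone [7], with unequal initial weights as in Littlestone & Warmuth [8]. Herbster, Lever & Pontil [5] used halving, on a path derived from a spanning tree, to bound mistakes in online graph labeling. The tree-based count in §3.3 and the weights in the appendix are in the same spirit.

Two earlier uses of voting with membership queries are closest to ours. Hegedűs [4] checks a majority hypothesis by querying a set of points that would certify it. His bound involves the *product* of the certificate size and the logarithm of the number of hypotheses. We obtain a sum, because a confirmed boundary edge remains confirmed when the majority changes. Nowak [9] queries neighboring points on which a weighted vote has opposite signs, where two points are neighbors if few hypotheses separate them. Here the neighbors are the ends of a graph edge, which many candidates may separate, and a test that fails to halve the vote is charged to an edge of $\delta(C)$. We know of no earlier proof of the enumeration theorem along these lines.

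## 5. CONCLUSION

Under the assumptions of [6], a community can be enumerated by testing the boundary of a majority vote. The cost is at most two queries per boundary edge and two per halving of the vote. This reduces the enumeration theorem, and its sharp form, to counting candidates.

Our bounds on a given graph still differ by a factor of two and an additive $O(c)$, and it would be interesting to know which properties of the graph govern this gap. The weights also offer a natural place for prior information. For instance, one could ask whether weights derived from PageRank reduce the number of queries on real communities.

## APPENDIX

## A. VOTING IN POLYNOMIAL TIME

Theorem 1 concerns queries, and this appendix is not needed for its proof. The analysis of the loop uses only three facts about the voters: they agree with $S$ and $Z$, their total weight is less than 2, and $C$ is one of them. If $C$ has weight $w>0$, the same analysis gives at most $2c+2\lceil\log(1/w)\rceil$ queries.

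**Weights.** Take the tree $T$ with root $s$ from §3.3, and put $\lambda=1/(2n)$. Let every set $D$ with $S\subseteq D\subseteq V(T)-Z$ vote, with weight $\lambda^t$, where $t$ is the number of edges of $T$ in $\delta(D)$. These edges determine $D$, so the total weight is at most $(1+\lambda)^{n-1}<e^{1/2}<2$. Since $C$ has weight at least $(2n)^{-c}$, the algorithm makes at most $2c+2\lceil c\log(2n)\rceil$ queries.

**Computing the vote.** Use label 1 for members and 0 for non-members. For a node $v$ of $T$ and $a\in\{0,1\}$, set $f_v(a)=0$ if $v$ is known to have the other label, and otherwise set

$$f_v(a)=\prod_{u\text{ a child of }v}\big(f_u(a)+\lambda f_u(1-a)\big).$$

By induction, $f_v(a)$ is the total weight of the labelings of the subtree at $v$ that respect the known labels and give $v$ label $a$. The surviving weight is therefore $f_s(1)$. Repeating the computation with $f_v(0)$ forced to zero gives the weight of the survivors containing $v$, and so decides whether $v\in M$. Nodes outside $T$ are never in $M$.

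All of these numbers are rationals with $O(n\log n)$ bits, and there are at most $|E|$ rounds. The algorithm thus runs in polynomial time.
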